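# When is it safe to report the conditional instrumental set with the smallest standard error?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an analyst who knows the acyclic directed mixed graph of a linear structural equation model, runs two-stage least squares with every valid conditional instrumental set, and reports the result with the smallest standard error. For graphs in which exposure and outcome are confounded, we determine exactly when the usual confidence interval survives this selection. If the graph has an asymptotically optimal conditional instrumental set, the interval keeps its nominal asymptotic coverage $1-\alpha$, even under drifting parameters and non-Gaussian errors. If it has none, the worst-case coverage is at most $(1-\alpha)(1-\alpha/2)$. The worst-case coverage of a 95% interval is therefore either exactly 95% or at most 92.625%. A graph with three covariates attains this constant, and in larger graphs the coverage can be exponentially small in the number of covariates.

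## 1 Introduction

Suppose that a causal graph offers several tuples $(Z,W)$, of instruments $Z$ and conditioning variables $W$, for estimating the effect of an exposure $X$ on an outcome $Y$. An analyst computes the two-stage least squares estimator for each and reports the one with the smallest standard error. Every candidate is consistent, and the rule ignores the sign and significance of the estimates. Can the reported confidence interval be trusted?

Henckel, Buttenschön and Maathuis (2024), henceforth HBM, characterize the valid tuples and develop graphical tools for choosing among them. They show that some graphs have an *asymptotically optimal* tuple, which is best in every compatible model, and that others do not. In their Section 6 they advise against choosing by estimated standard errors, citing post-selection inference (Berk et al., 2013). To our knowledge, nobody has asked on which graphs this warning applies, or how much coverage is at stake.

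Selection is known to distort coverage in general (Leeb and Pötscher, 2005). For instrumental variables, the literature concentrates on screening weak instruments (Hall et al., 1996; Bi et al., 2020) and on selecting among possibly invalid ones (DiTraglia, 2016; Guo, 2023). Neither problem is present in our setting. The mechanism behind our negative result is the correlation between the two-stage least squares estimate and its standard error, which Keane and Neal (2023) and Angrist and Kolesár (2024) discuss for a fixed specification.

There is also a literature on optimal adjustment sets with latent variables. Runge (2021) and Kim et al. (2026) characterize when such a set exists, and the latter show that all uniformly optimal sets share an influence function. These results do not concern data-driven selection. For that, we must also control candidates that are optimal in only some models, because those are the ones the data cannot rule out.

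In this paper we show that, under confounding, selecting by standard errors is harmless exactly when the graph could have made the selection without data. We first prove that a tuple which ties with an asymptotically optimal tuple in some model has the same influence function in that model. We then show that every graph without an optimal tuple admits a tie between two almost independent estimators, one of which is much more sensitive to confounding. This gives a universal gap in coverage. Finally, we show that the gap is sharp and that the loss can be much larger. The proofs are in the Appendix.

## 2 Preliminaries

*Graphs:* Let $\mathcal G$ be an acyclic directed mixed graph on $V\cup\{X,Y\}$, where $V$ is a set of $p$ covariates. As in Remark 3.6 of HBM, we assume $\mathrm{de}(X,\mathcal G)=\{X,Y\}$. Graphical terms refer to the graph $\tilde{\mathcal G}$ obtained by deleting $X\to Y$, in which neither $X$ nor $Y$ has children. Nodes joined by a bidirected edge are *siblings*, and a *district* is a connected component with respect to such edges. A *collider path* is a path whose interior nodes are all colliders. We drop braces around singletons.

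*Models:* Each node $u$ is a linear function of its parents in $\mathcal G$ plus a centred error $\epsilon_u$. The coefficient matrix is $\mathcal A$, and the error covariance matrix $\Omega=(\omega_{uw})$ is positive definite. The errors of two disjoint node sets with no bidirected edge between them are independent. The target $\tau$ is the coefficient of $X\to Y$. Replacing $Y$ by $\tilde Y=Y-\tau X$ gives a model on $\tilde{\mathcal G}$.

*m-separation:* We write $\perp$ for m-separation and use two standard facts. First, a partial covariance vanishes in all models if and only if the corresponding m-separation holds (Spirtes et al., 1998; Koster, 1999). Second, $U_1\perp U_2\mid W$ if and only if $W$ separates $U_1$ from $U_2$ in the *augmented graph* of the ancestors of $U_1\cup U_2\cup W$. This is the undirected graph that joins two of these ancestors whenever a collider path among them does (Richardson, 2003).

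*Projections:* We use the covariance inner product. For $U\subseteq V$, let $\mathrm{sp}(U)$ be the linear span, $X_{.U}$ the residual of $X$ on it, and $\sigma_{xx.U}=\|X_{.U}\|^2$.

*Valid tuples:* A tuple $T=(Z,W)$ of disjoint subsets of $V$ is *valid* if $Z\perp Y\mid W$ and $Z\not\perp X\mid W$ (HBM, Theorem 3.2). We assume that a valid tuple exists. Let $\mathcal I_T$ be the orthogonal complement of $\mathrm{sp}(W)$ in $\mathrm{sp}(Z\cup W)$, let $I_T$ be the projection of $X$ on $\mathcal I_T$, and let $R_T=\tilde Y_{.W}$. The *strength*, residual variance and asymptotic variance of $T$ are
$$S_T=\|I_T\|^2=\sigma_{xx.W}-\sigma_{xx.ZW},\qquad r_T=\|R_T\|^2,\qquad v_T=r_T/S_T\in(0,\infty]$$
(HBM, Theorem 4.1). A valid tuple is *best* in a model if it minimizes $v_T$ there, and *asymptotically optimal* if it is best in every model.

*Standard errors:* Given $n$ independent observations, let $\hat\tau_T$ be the two-stage least squares estimator, $\hat r_T$ its mean squared residual, and $\hat S_T$ the sample version of $S_T$. The usual standard error is $(\hat v_T/n)^{1/2}$ with $\hat v_T=\hat r_T/\hat S_T$. We set $\hat v_T=\infty$ if the estimator is undefined.

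## 3 Ties between valid conditional instrumental sets

Selection is uncertain only near a tie. Since the influence function of $\hat\tau_T$ is $I_TR_T/S_T$, a tie is harmless when the tied tuples share the pair $(I_T,R_T)$.

**Definition 3.1.** A tuple $T'$ *absorbs* $T$, written $T\preceq T'$, if in every model $v_{T'}\le v_T$, and $v_{T'}=v_T<\infty$ implies $(I_{T'},R_{T'})=(I_T,R_T)$.

This relation is transitive. We use it to reduce the candidates to a family built from the maximal ancestral sets of Richardson (2003). Ancestral closure was also used by van der Zander et al. (2015) to find instruments.

**Definition 3.2.** A set $A\subseteq V$ is *ancestral* if it contains all parents of $A\cup Y$. We write $[U]$ for the smallest ancestral set containing $U$. For ancestral $A$, let $D_A$ be the district of $Y$ in the subgraph on $A\cup Y$, and put
$$W_A=\{D_A\cup\mathrm{pa}(D_A)\}\setminus Y,\qquad Z_A=A\setminus W_A,\qquad T_A=(Z_A,W_A).$$
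We call $A$ *valid* if $T_A$ is valid, and *saturated* if it is the largest ancestral set with district $D_A$. A valid saturated set is *maximal* if no valid ancestral set has a strictly larger district.

The saturated set with district $D$ is obtained from $V$ by deleting the siblings of $D$ outside $D$, together with their descendants. We abbreviate $S_{T_A}$ to $S_A$ and $S_{A_*}$ to $S_*$, and similarly for other quantities.

**Lemma 3.3.** *Let $A$ be ancestral.*

*(i) We have $Z_A\perp Y\mid W_A$. The variable $R_A$ is the residual of $\tilde Y$ on $A$, and also the residual of $\epsilon_Y$ on the errors of $D_A\setminus Y$. The space $\mathcal I_A$ lies in the span of the errors of $A\setminus D_A$, and $S_A$ depends on $\Omega$ only through the rows indexed by $A\setminus D_A$.*

*(ii) If $T=(Z,W)$ satisfies $W\subseteq A$, and $I_T\in\mathcal I_A$ in every model, then $T\preceq T_A$.*

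*(iii) If $T=(Z,W)$ satisfies $Z\perp Y\mid W$, then $\mathcal I_T\subseteq\mathcal I_{[Z\cup W]}$. Hence every valid tuple is absorbed by the tuple of a valid saturated set.*

To describe extreme cases we use *boundary models*. In a boundary model, $\Omega$ need only be positive semidefinite. There may also be *diffuse sources*: independent variables, each added to one error and subtracted from the error of a sibling, whose variance tends to infinity. The variable $X$ may not depend on a diffuse source, and conditional variances are defined as limits.

**Definition 3.4.** A maximal set $A_*$ is *exposed* if $S_*=0<S_A$ for some ancestral $A$ in some boundary model in which no diffuse source enters an error of $D_*$.

**Theorem 3.5.** *The following are equivalent: (a) an asymptotically optimal tuple exists; (b) no maximal set is exposed; (c) some valid tuple absorbs every valid tuple.*

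When these conditions fail, there are ties of a particularly lopsided kind.

**Proposition 3.6.** *Let $A_*$ be exposed. Then no asymptotically optimal tuple exists. Moreover, for every $\delta>0$ there are a valid saturated set $A\ne A_*$ and a Gaussian model such that:*

*(i) the model arises from another one by adding to $\epsilon_Y$ an independent variable $e$, with variance $s>0$;*

*(ii) among the valid saturated sets, exactly $A_*$ and $A$ give best tuples, and their variance is finite;*

*(iii) $s/r_*>1-\delta$ and $s/r_A<\delta$.*

**Example 3.7** (An exposed set). Let $\mathcal G_0$ be the graph of HBM's Figure 2b, with edges
$$V_1\to X\to Y,\qquad X\leftrightarrow Y,\qquad V_1\to V_2\to V_3\leftrightarrow Y.$$
There are two saturated sets, with tuples $T_1=(\{V_1,V_2\},\emptyset)$ and $T_2=(V_1,\{V_2,V_3\})$. The second is maximal. It is exposed, since $X=V_1=V_2$ gives $S_2=0<S_1$.

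## 4 Coverage after selecting the smallest standard error

### 4.1 A gap in the worst-case coverage

Fix $\alpha\in(0,1)$ and let $\kappa$ be the $1-\alpha/2$ quantile of the standard normal distribution. Let $\hat T$ minimize $\hat v_T$ over all valid tuples, with ties broken arbitrarily.

**Definition 4.1.** A sequence of models is *regular* if $(\mathcal A_n,\Omega_n)$ converges, the limit of $\Omega_n$ is positive definite, the errors have uniformly bounded fifth absolute moments, and some valid tuple has positive strength in the limit. The *worst-case coverage* of $\mathcal G$ is
$$C_\alpha(\mathcal G)=\inf\ \liminf_{n\to\infty}\ \Pr\big\{|\hat\tau_{\hat T}-\tau_n|\le\kappa(\hat v_{\hat T}/n)^{1/2}\big\},$$
where the infimum is over regular sequences and the sample of size $n$ comes from the $n$th model.

The requirement of positive strength excludes weak identification, so any loss of coverage is due to selection.

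**Theorem 4.2.** *(i) If $\mathcal G$ has an asymptotically optimal tuple $T^*$, then along every regular sequence $n^{1/2}(\hat\tau_{\hat T}-\hat\tau_{T^*})\to0$ in probability and the coverage tends to $1-\alpha$. In particular, $C_\alpha(\mathcal G)=1-\alpha$.*

*(ii) If $\mathcal G$ contains $X\leftrightarrow Y$ and has no asymptotically optimal tuple, then*
$$C_\alpha(\mathcal G)\le(1-\alpha)(1-\alpha/2).$$
*This holds even if only Gaussian models are allowed.*

The constant has a simple interpretation. Near the tie of Proposition 3.6, strong confounding makes the standard error of $T_*$ almost a decreasing function of its own $t$-statistic. We can arrange that $T_*$ is selected just when this statistic exceeds $\kappa$. This has probability $\alpha/2$, and the interval then misses. Otherwise an almost independent rival is selected, which covers with probability $1-\alpha$.

**Remark 4.3.** Both parts remain true if $\hat T$ minimizes $\log\hat v_T+\pi_{T,n}$ for deterministic penalties $\pi_{T,n}\to0$. Degrees-of-freedom corrections, or a vanishing margin in favour of a default tuple, therefore do not close the gap. Part (i) also holds if the analyst searches only a sublist of valid tuples that contains $T^*$.

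**Example 4.4** (Harmless selection). HBM show that the graphs in their Figures 1b and 2a, which have 21 and 34 valid tuples, have asymptotically optimal ones. On these graphs the smallest standard error needs no asymptotic correction. The second graph is the template for their analysis of the settler-mortality data.

### 4.2 The size of the loss

The constant in Theorem 4.2 cannot be improved, and the confounding edge cannot be omitted.

**Proposition 4.5.** *The graph of Example 3.7 satisfies $C_\alpha(\mathcal G_0)=(1-\alpha)(1-\alpha/2)$, although the coverage tends to $1-\alpha$ along every constant regular sequence. If $X\leftrightarrow Y$ is deleted, there is still no asymptotically optimal tuple, but the worst-case coverage is $1-\alpha$.*

In $\mathcal G_0$ the failure is thus invisible to pointwise asymptotics. In larger graphs it occurs in fixed models and can be severe.

**Proposition 4.6.** *If $\mathcal G$ has $N$ valid saturated sets, then $C_\alpha(\mathcal G)\ge1-N\alpha$. For every $N$ there is a graph with $2N-1$ covariates and $N$ valid saturated sets for which $C_\alpha(\mathcal G)\le(1-\alpha/2)^N$, even if only constant sequences of Gaussian models are allowed.*

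A Bonferroni correction therefore needs to count only saturated sets, and not all valid tuples.

## 5 Discussion

On confounded graphs, the warning of HBM applies precisely where no graphical choice is best in all models, which is where an analyst would most like to consult the data.

Our results are asymptotic and concern the worst case. The bound in Theorem 4.2(ii) is approached under strong confounding and a small, though fixed, first-stage $R^2$. It would be useful to know the worst-case coverage under the bounds on endogeneity suggested by Angrist and Kolesár (2024). We have also not determined $C_\alpha(\mathcal G)$ for general graphs without an optimal tuple.

## A Proofs for Section 3

### A.1 Preliminaries

*Boundary models:* In a boundary model, $\sigma_{xx.U}$ is the minimum of $\mathrm{var}(X-\beta^\top U)$ over the linear space of those $\beta$ for which $\beta^\top U$ contains no diffuse source. It is nondecreasing in $\Omega$ and is an infimum of continuous functions of $\Omega$. Hence, for positive semidefinite $Q$, its value at $\Omega+\lambda Q$ is right-continuous at $\lambda=0$. That value is also rational in $\lambda>0$, because the null directions of the minimized quadratic do not depend on $\lambda>0$. In particular, identities between conditional variances extend from models to boundary models.

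*Routes:* A *stem* is a directed path ending in $X$, possibly the single node $X$. For ancestral $A$, an *$A$-route* to $w\in A$ consists of a stem that avoids $A$, with first node $q$, and a collider path from $q$ to $w$ with an arrowhead at $q$ and interior in $A$.

The $A$-routes to $w$ are exactly the paths from $X$ to $w$ that are open given $A\setminus w$. Indeed, on an open path the colliders lie in $A$. The non-colliders lie outside $A$, so they are not ancestors of $A$, and they must form a directed path to $X$. Consequently, the projection of $X$ on $\mathrm{sp}(A)$ involves only endpoints of routes, and $A$ is valid if and only if some $A$-route ends in $Z_A$.

### A.2 Proof of Lemma 3.3

(i) Since $Y$ has no children, its neighbours in the augmented graph of $A\cup Y$ form $W_A$. This gives the m-separation.

The space $\mathrm{sp}(A)$ is the orthogonal sum of the span of the errors of $D_A\setminus Y$ and the span of the errors of $A\setminus D_A$. The first summand and the parents of $Y$ lie in $\mathrm{sp}(W_A)$, and $\epsilon_Y$ is orthogonal to the second summand. This proves the claims about $R_A$. It also shows that $\mathcal I_A$ consists of the combinations $\zeta$ of errors of $A\setminus D_A$ that are orthogonal to $W_A$. Finally,
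$$S_A=\max_{\zeta\in\mathcal I_A}\{2\langle X,\zeta\rangle-\|\zeta\|^2\},$$
and all inner products involved use only the stated rows of $\Omega$. Positive definiteness was not needed.

(ii) Here $I_T$ is the projection of $I_A$ on the span of $I_T$, and $R_A$ is the residual of $R_T$ on $A$. Thus $S_A\ge S_T$ and $r_A\le r_T$, with equality only if $I_A=I_T$ and $R_A=R_T$, respectively.

(iii) Let $A=[Z\cup W]$. Delete $W$ from the augmented graph of $A\cup Y$, and let $B$ be the component of $Y$. Then $Z\perp B\mid W$ and $W_A\subseteq B\cup W$. The residuals of $Z$ on $W$ therefore lie in $\mathrm{sp}(A)$ and are orthogonal to $W_A$, which proves the inclusion. Saturating $A$ preserves $W_A$ and enlarges $\mathcal I_A$. Now apply (ii). ∎

### A.3 Proof of Theorem 3.5

Clearly (c) implies (a), and (a) implies (b) by Proposition 3.6, whose proof does not use the theorem. Assume (b). We use repeatedly that none of the four configurations in Lemma A.1 below can occur.

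*Step 1: there is only one maximal set.* Among all maximal sets $A_1$ and all $A_1$-routes ending in $Z_1$, choose a pair with a shortest stem. Cut the route at its first node $z$ in $Z_1$, so that it is open given $W_1$. Let $q$ be the first node of the stem and $u$ its neighbour on the collider path. Let $A_2$ be any maximal set.

The stem avoids $A_2$. Otherwise, let $w$ be the stem node in $A_2$ closest to $X$. If $w\in Z_2$, we obtain an $A_2$-route with a shorter stem. If $w\in W_2$, the route shows that $w\not\perp Z_1\mid W_1$, and Lemma A.1(a) applies.

Let $\mathcal G'$ arise from $\tilde{\mathcal G}$ by deleting all edges at stem nodes except those of the route. We claim that in $\mathcal G'$ every $(A_1\cup A_2)$-route ends in $A_0=A_1\cap A_2$.

If $u\to q$, then $u=z$ is the only possible endpoint, and $z\in Z_2$ by Lemma A.1(c).

If $u\leftrightarrow q$, let $K_1$ be the district of $u$ in $A_1\cup Y$. The set $K_1\cup\mathrm{pa}(K_1)$ contains $z$, so Lemma A.1(d) gives $K_1\subseteq A_2$. Let $K_2\supseteq K_1$ be the district of $u$ in $A_2\cup Y$. The set $K_2\cup\mathrm{pa}(K_2)$ meets $Z_2$, since otherwise a model on $\mathcal G'$ would have $S_2=0<S_1$. Lemma A.1(d) with the roles exchanged now gives $K_2=K_1$. Thus $K_1$ is a district of $A_1\cup A_2\cup Y$ that does not contain $Y$, and all routes end in $K_1\cup\mathrm{pa}(K_1)\subseteq A_0$. This proves the claim.

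Put $W=W_1\cup W_2$. By the claim, each $w\in W$ lies in $A_0$ or satisfies $X\perp_{\mathcal G'}w\mid A_0$. Since $W_0\subseteq W_1\cap W_2$, Lemma A.1(b) gives $X\perp_{\mathcal G'}W\setminus W_0\mid W_0$. In all models on $\mathcal G'$ we therefore have $X_{.W}=X_{.W_1}$. In these models we also have
$$\langle X_{.W_1},\tilde Y\rangle=\langle X,R_1\rangle=0,$$
because $R_1$ is orthogonal to $A_1$ and no stem node has a sibling in $D_1$. Hence
$$X\perp_{\mathcal G'}Y\mid W,\qquad X\not\perp_{\mathcal G'}z\mid W.\tag{1}$$

Let $A=[W\cup z]\subseteq A_1\cup A_2$, and suppose that $z\in W_A$. If the last edge of the route is directed, then $z$ is an ancestor of $W\cup X$ in $\mathcal G'$. If it is bidirected, then $z\in K_1$, so $z\notin D_A$. In that case $z$ has a child in $D_A$ and is an ancestor of $W\cup Y$. Either way, the ancestors of $W\cup\{X,Y\}$ in $\mathcal G'$ are $A\cup Y$ and the stem. In their augmented graph $z$ is adjacent to $Y$. The second part of (1) then connects $X$ to $Y$ outside $W$, which contradicts the first part.

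Thus $z\in Z_A$, and our route shows that $A$ is valid. Since $D_A\supseteq D_1\cup D_2$, maximality gives $A_1=A_2$. Denote this set by $A_*$.

*Step 2: $T_B\preceq T_*$ for every ancestral $B\subseteq A_*$.* Take $w\in A_*\setminus B$ with all parents in $B$, and let $B'=B\cup w$. By induction and Lemma 3.3(ii), it suffices to show that $I_B$ is orthogonal to $W_{B'}$.

For $u\in W_{B'}\cap B$ we have $\langle I_B,u\rangle=\langle X_{.W_B},u\rangle$. This vanishes by Lemma A.1(b), since $W_B\subseteq W_{B'}\subseteq W_*$.

It remains to consider $w$ when $w\in W_{B'}$. As $w$ has no child in $B'\cup Y$, it then lies in $D_{B'}$. The errors of $D_{B'}\cap B$ lie in $\mathrm{sp}(W_{B'}\cap B)$, so $I_B$ is orthogonal to them. Hence $I_B$ is a combination of errors of $B\setminus D_{B'}$, and is orthogonal to $\epsilon_w$. It is also orthogonal to the parents of $w$, which lie in $W_{B'}\cap B$, and therefore to $w$.

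*Step 3: $T\preceq T_*$ for every valid $T$.* By Lemma 3.3, we can choose an ancestral $A$ with $T\preceq T_A$ that is inclusion-maximal with this property. It is valid and saturated, so $D_A\subseteq D_*$ by Step 1.

We claim that $A$ contains every ancestor of $X$ in $A_*$. Otherwise, choose such an ancestor $w\notin A$ with all parents in $A$. By saturation $w$ is a sibling of $D_A$, so $w\in D_*$. Lemma A.1(a) gives $w\perp Z_A\mid W_A$. Thus $Z_A\perp Y\mid W_A\cup w$, and the tuple $(Z_A,W_A\cup w)$ has the same space $\mathcal I$ as $T_A$. Lemma 3.3 yields $T_A\preceq T_{A\cup w}$, a contradiction.

Every stem that avoids $A$ therefore avoids $A_*$. By Lemma A.1(c) and (d), every $A$-route that ends in $Z_A$ ends in $A_*$. Put $B=A\cap A_*$. Then $W_B=W_A$, and the projection of $X$ on $\mathrm{sp}(A)$ lies in $\mathrm{sp}(B)$. Hence $(I_B,R_B)=(I_A,R_A)$, and Step 2 completes the proof. ∎

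**Lemma A.1.** *Let $A_*$ be maximal and $A$ ancestral. Each of the following implies that $A_*$ is exposed.*

*(a) Some $w\in W_*\setminus A$ is an ancestor of $X$ and satisfies $w\not\perp Z_A\mid W_A$.*

*(b) We have $W_A\subseteq W_*$, and there are $w\in W_*\setminus W_A$ and a subgraph $\mathcal G'$ of $\tilde{\mathcal G}$ such that $X\not\perp_{\mathcal G'}w\mid W_A$, while $w\in A$ or $X\perp_{\mathcal G'}w\mid A$.*

*(c) A stem avoids $A\cup A_*$, and its first node $q$ has a parent $z\in Z_A\setminus Z_*$.*

*(d) A stem avoids $A\cup A_*$, and its first node $q$ has a sibling in a district $K$ of $A\cup Y$ such that $K\cup\mathrm{pa}(K)$ meets $Z_A$ and $K\not\subseteq A_*$.*

*Proof.* (a) Take a model in which $w$ is not orthogonal to $\mathcal I_A$. A directed path from $w$ to $X$ avoids $A$. Make each later node on it an exact copy of its predecessor. This changes neither $A$ nor $w$ and gives $X=w$. Hence $S_*=0<S_A$.

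In the remaining cases, unspecified coefficients and errors are zero, and sources are independent standard normal variables unless declared diffuse.

(b) A trek is a walk without colliders. Splitting an open walk at its colliders gives a sequence $X=w_0,w_1,\dots,w_{k+1}=w$ with $w_1,\dots,w_k\in W_A$. Consecutive nodes are joined by treks in $\mathcal G'$ on which no directed edge leaves $W_A$. Choose such a sequence with $k$ minimal.

Give the directed edges of these treks coefficient one. Place a source $H_i$ at the top of the trek from $w_i$ to $w_{i+1}$, where the top is a node or a bidirected edge. By minimality, $H_i$ reaches no $w_j$ other than $w_i$ and $w_{i+1}$. So $X$ is a positive multiple of $H_0$, each $w_j$ with $1\le j\le k$ is a positive combination of $H_{j-1}$ and $H_j$, and $w$ is a positive multiple of $H_k$. All other nodes of $W_A$ vanish.

It follows that $X\in\mathrm{sp}(W_A\cup w)$ and $X\notin\mathrm{sp}(W_A)$. The first fact gives $S_*=0$. It also gives $\sigma_{xx.A}=\sigma_{xx.A\cup w}=0$ by the last hypothesis, so $S_A>0$.

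(c) Let $z$ be the only source and copy it along the stem. Then $S_A=1$. We have $S_*=0$ whether $z\in W_*$ or $z\notin A_*$.

(d) Choose a path $q\leftrightarrow u_1\leftrightarrow\dots\leftrightarrow u_j$ with all $u_i\in K$, such that $u_j$ is the only $u_i$ outside $A_*$. If it contains no node of $Z_A$, attach to it a shortest branch of bidirected edges within $K$ that reaches some $z\in Z_A$, where the last edge may instead be directed out of $z$. We obtain a tree rooted at $q$ that meets $Z_A$.

Let $q=H_0$, copy $q$ along the stem, and add $H_0$ to $\epsilon_{u_1}$. For every other bidirected tree edge, add a new source to the error of the endpoint farther from the root, and subtract it from that of the nearer endpoint. If there is a directed edge out of $z$, let $z$ be a source and give the edge coefficient $-1$. A combination of the non-root tree nodes equals $X$ exactly when all its coefficients are one. Thus $\sigma_{xx.A}=0<\sigma_{xx.W_A}$. This remains true if sources other than $H_0$ become diffuse.

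If $u_1\notin A_*\setminus D_*$, then $S_*=0$ by Lemma 3.3(i). Otherwise $u_1,\dots,u_{j-1}\in A_*\setminus D_*$ and $u_j\notin A_*$. Make the sources on the edges $u_i\leftrightarrow u_{i+1}$ diffuse. They enter no error of $D_*$. A combination of nodes of $A_*$ that is free of these sources gives coefficient zero to $u_{j-1}$, and then successively to $u_{j-2},\dots,u_1$. It is therefore independent of $X$, and again $S_*=0$. ∎

### A.4 Proof of Proposition 3.6

Let $\mathcal S$ be the family of valid saturated sets other than $A_*$. Let $Q$ be the Laplacian of a bidirected spanning tree of $D_*$, so that $\beta^\top Q\beta$ is the sum of $(\beta_a-\beta_b)^2$ over its edges. Let $E$ be the matrix whose only nonzero entry is a one at $(Y,Y)$. For large $\Lambda$ and $s$ close to $\Lambda^{1/2}$, consider Gaussian models with error covariance
$$\Omega'+\Lambda Q+sE.$$
Here $(\mathcal A,\Omega')$ ranges over the open convex set $\mathcal F$ of parameters with $\Omega'$ positive definite and $\omega'_{dd}<1$ for all $d\in D_*$. Property (i) holds by construction.

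Summing the errors of $D_*$ cancels the contribution of $Q$. For $A\in\mathcal S$, in contrast, $R_A$ gives coefficient one to $\epsilon_Y$ and zero to some error of $D_*$, because $D_*\not\subseteq D_A$. The Cauchy–Schwarz inequality along a tree path then bounds $r_A$ from below. Altogether,
$$s\le r_*\le s+(p+1)^2,\qquad \Lambda/p\le r_A\le s+1+p\Lambda.\tag{2}$$
Thus (iii) and $r_*<r_A$ hold throughout $\mathcal F$ once $\Lambda$ is large.

*A point where $A_*$ wins.* An $A_*$-route ending in $Z_*$ avoids $D_*$. Fix a point of $\mathcal F$ with $S_*>0$ whose directed coefficients vanish off this route. Neither $S_*$ nor $\mathrm{var}(X)$ depends on $\Lambda$. Since $S_A\le\mathrm{var}(X)$, (2) gives $v_*<v_A$ for all $A\in\mathcal S$ when $\Lambda$ is large.

*A point where $A_*$ loses.* Take a boundary model with $S_*=0<S_A$. After saturating $A$ we have $A\in\mathcal S$. Rescale $\Omega$ so that its diagonal is below $1/2$, and add $\Lambda Q$. By Lemma 3.3(i), $S_*$ remains zero. By Section A.1, $S_A$ is rational in $\Lambda>0$ and positive near zero, and hence positive for all large $\Lambda$.

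Fix such a $\Lambda$. Give the diffuse sources a large finite variance, and then add a small multiple of the identity. As the diffuse sources avoid $D_*$, this gives points of $\mathcal F$ at which $S_*/S_A$ is arbitrarily small. By (2), $v_A<v_*$ at some such point.

No saturated set is best at both points. By Lemma 3.3(iii), there is no asymptotically optimal tuple.

*A tie with exactly one rival.* A set $A\in\mathcal S$ with $S_A\equiv S_*$ cannot tie with $A_*$ at a finite variance, since $r_A>r_*$. For any two other sets in $\mathcal S$, a three-way tie with $A_*$ forces the determinant in Lemma A.2 to vanish. These determinants, and the strengths of the valid saturated sets, are nonzero rational functions on $\mathcal F$. They do not depend on $s$, because changing $s$ shifts all residual variances equally.

Perturb our two points so that none of these functions vanishes at either, and join them by a segment. Call the finitely many zeros on this segment *exceptional*. Each ratio
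$$v_A/v_*=(r_A/r_*)(S_*/S_A)$$
extends continuously to the whole segment, with values in $[0,\infty]$. Since $r_A/r_*$ is strictly decreasing in $s$, this extension equals one at a given exceptional point for at most one $s$. Perturb $s$ to avoid these finitely many values. Then $\min_{A\in\mathcal S}v_A/v_*$ passes through one at a non-exceptional point, and (ii) holds there. ∎

**Lemma A.2.** *Let $A_*,A_1,A_2$ be distinct saturated sets with $S_1\not\equiv S_*$ and $S_2\not\equiv S_*$. The determinant of the matrix with rows $(1,1,1)$, $(S_*,S_1,S_2)$ and $(r_*,r_1,r_2)$ does not vanish identically.*

*Proof.* Choose a bidirected path from $Y$ whose last node $w$ lies in some but not all of the three districts, and whose other nodes lie in all three. Let $\ell$ be its length. If $w$ is not in one of the districts, then it is outside the corresponding ancestral set. By Lemma 3.3(i), adding $\mu$ times the Laplacian of this path to $\Omega$ therefore changes none of the three strengths.

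As $\mu\to\infty$, the ratio $r/\mu$ tends to zero for the sets containing $w$, and to $1/\ell$ for the others. If the determinant vanishes identically, the two sets with the same limit must have identical strengths. By hypothesis these are $A_1$ and $A_2$, and the determinant equals $\pm(S_1-S_*)(r_1-r_2)$. The same construction, applied to these two districts alone, shows that $r_1\not\equiv r_2$. This is a contradiction. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2 and Remark 4.3

We use the notation and conclusions of Lemma B.1 below.

(i) By Theorem 3.5, all tuples that are best at the limiting parameters share the same pair $(I_T,R_T)$. They therefore share $t_T$ and $v_T$, and $T^*$ is among them. With probability tending to one, $\hat T$ is one of these tuples. Both claims follow. The argument is unchanged by vanishing penalties, or by passing to a sublist that contains $T^*$.

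(ii) By Theorem 3.5, some maximal set $A_*$ is exposed. Take the model of Proposition 3.6 and replace $\epsilon_X$ by $\epsilon_X+Me$. This is allowed because of the edge $X\leftrightarrow Y$. As $e$ is independent of the covariates, no $I_T$ or $R_T$ changes. By Lemma 3.3(iii), the best tuples form two classes $\mathcal T_*$ and $\mathcal T_A$, which share the pair $(I,R)$ of $T_*$ and of $T_A$, respectively.

Put $m=4M(s/S_*)^{1/2}$. Changing $\omega_{YY}$ shifts every $r_T$ by the same amount, and $r_*<r_A$ for small $\delta$. We can therefore perturb $\omega_{YY}$ by $o(1)$ so that
$$n^{1/2}\log(v_{*,n}/v_{A,n})=\kappa m.$$
Variances within a class remain equal. If there are penalties, we choose the perturbation so that it also cancels the difference between the smallest penalties in the two classes.

Denote the joint Gaussian limits of $\nu_nt_T$ and $\nu_n\xi_T$ again by $t_T$ and $\xi_T$. By the portmanteau theorem, the lower limit of the probability of missing $\tau$ is at least
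$$\Pr\Big(|t_*|>\kappa,\ \max_{\mathcal T_*}\xi_T+\kappa m<\min_{\mathcal T_A}\xi_T\Big)+\Pr\Big(|t_A|>\kappa,\ \min_{\mathcal T_*}\xi_T+\kappa m>\max_{\mathcal T_A}\xi_T\Big).\tag{3}$$

Now let $M\to\infty$. We have $X_{.ZW}=Me+O(1)$ in $L^2$ and $b_T=Ms/r_T+O(1)$. So the quadratic form $\xi_T/m$ converges in $L^2$ to
$$\eta_T=-\frac12\Big(\frac{S_*}{S_T}\Big)^{1/2}\Big\{\frac{I_Te}{(S_Ts)^{1/2}}+\Big(\frac{s}{r_T}\Big)^{1/2}t_T\Big\},$$
which is constant on each class.

Next let $\delta\to0$. Since $\mathrm{corr}(e,R_*)=(s/r_*)^{1/2}\to1$, we have
$$\|I_*e/(S_*s)^{1/2}-t_*\|\to0,\qquad \|\eta_*+t_*\|\to0.$$
At the tie, $S_*/S_A=r_*/r_A\to0$, so $\|\eta_A\|\to0$. Finally, $e$ is orthogonal to $I_A$, and the Gaussian product formula gives
$$\big|\mathrm{cov}\{I_*e/(S_*s)^{1/2},\,t_A\}\big|=|\mathrm{corr}(I_*,I_A)|\,(s/r_A)^{1/2}\to0.$$

In the limit, $t_*$ and $t_A$ are thus independent standard normal variables, and the lower limit of (3) is at least
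$$\Pr(t_*>\kappa)+\Pr(t_*<\kappa)\Pr(|t_A|>\kappa)=1-(1-\alpha)(1-\alpha/2).\qquad∎$$

**Lemma B.1.** *Consider a regular sequence. With probability tending to one, $\hat T$ is best at the limiting parameters. For every such best tuple $T=(Z,W)$, put $b_T=\langle X,R_T\rangle/r_T$ and*
$$t_T=\frac{I_TR_T}{(S_Tr_T)^{1/2}},\qquad \xi_T=\frac{R_T^2}{r_T}-\frac{I_T^2}{S_T}-\frac{2I_T(X_{.ZW}+b_TR_T)}{S_T},$$
*viewed as quadratic forms in the errors with the limiting coefficients. Let $\nu_n$ denote $n^{1/2}$ times the centred sample mean. Then*
$$\frac{n^{1/2}(\hat\tau_T-\tau_n)}{\hat v_T^{1/2}}=\nu_nt_T+o_p(1),\qquad n^{1/2}\log\frac{\hat v_T}{v_{T,n}}=\nu_n\xi_T+o_p(1).$$
*These statistics are jointly asymptotically normal along subsequences on which the fourth moments converge, and $\nu_nt_T$ is asymptotically standard normal.*

*Proof.* The sample second moments differ from their expectations by $O_p(n^{-1/2})$. If $S_T>0$ in the limit, then $\hat v_T$ is consistent. If $S_T=0$ in the limit, then $\hat v_T\to\infty$ in probability, because $\hat r_T$ is at least the least squares residual variance of $Y$ on $(X,W)$. This proves the first claim.

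Write $\mathbb P_n$ for the sample mean. With the coefficients of the $n$th model, and up to terms of order $O_p(n^{-1})$,
$$\hat\tau_T-\tau_n=\frac{\mathbb P_n(I_TR_T)}{S_T},\qquad \hat r_T=\mathbb P_nR_T^2-2b_Tr_T(\hat\tau_T-\tau_n),\qquad \hat S_T=\mathbb P_n(X_{.W}^2-X_{.ZW}^2).$$
Substituting $X_{.W}=I_T+X_{.ZW}$ and taking logarithms gives the expansions. Passing to the limiting coefficients changes them by $o_p(1)$. Lyapunov's theorem gives joint normality.

By Lemma 3.3, a best tuple shares $(I_T,R_T)$ with some $T_A$. These two variables are functions of the independent error vectors of $A\setminus D_A$ and $D_A$. Hence $\mathrm{var}(t_T)\to1$. ∎

### B.2 Proof of Proposition 4.5

By Example 3.7 and Theorems 3.5 and 4.2, the worst-case coverage is at most the stated value. For the converse, take a regular sequence and pass to subsequences as needed.

Every best tuple shares $(I,R)$ with $T_1$ or $T_2$. Both $I_1$ and $I_2$ involve $V_1$, so every best tuple contains $V_1$ and has $X_{.ZW}=\epsilon_X$. Its form $\xi_T$ is therefore $\xi_1$ or $\xi_2$. If only one pair $(I,R)$ occurs, the coverage tends to $1-\alpha$.

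Otherwise $I_1\ne I_2$, since $I_1=I_2$ and $v_1=v_2$ would force $R_1=R_2$. The vectors $(\epsilon_{V_1},\epsilon_{V_2})$ and $(\epsilon_{V_3},\epsilon_X,\epsilon_Y)$ are independent. The part of $\Delta=\xi_1-\xi_2$ that is bilinear in them is uncorrelated with the rest. It is nonzero, because the coefficient of $\epsilon_X$ is $-2(I_1/S_1-I_2/S_2)$. Thus $\Delta$ has a nondegenerate Gaussian limit.

In the limit, the second class is selected exactly when $\Delta>h$, for some constant $h\in[-\infty,\infty]$. Exchanging the labels if necessary, assume $h\ge0$, and put $\gamma=\Pr(\Delta>h)$. By symmetry of the Gaussian limit, the probability of missing $\tau$ tends to
$$\alpha-\tfrac12\Pr(|t_1|>\kappa,|\Delta|>h)+\tfrac12\Pr(|t_2|>\kappa,|\Delta|>h).\tag{4}$$
The inequality of Šidák (1967) states that, for a centred bivariate normal vector, the events that each coordinate lies in a given symmetric interval are nonnegatively correlated. The same then holds for their complements. So (4) is at most
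$$\alpha-\alpha\gamma+\min(\alpha/2,\gamma).$$
This is largest at $\gamma=\alpha/2$, where it equals $1-(1-\alpha)(1-\alpha/2)$. Along a constant sequence we have $h=0$, and (4) equals $\alpha$.

Deleting $X\leftrightarrow Y$ changes neither the valid tuples nor their variances. However, $\epsilon_X$, $(\epsilon_{V_1},\epsilon_{V_2})$ and $(\epsilon_{V_3},\epsilon_Y)$ are then mutually independent, and $b_1=b_2=0$. Hence $\mathrm{cov}(t_j,\xi_k)=0$ for all $j,k$. The limit of $\Delta$ is independent of $(t_1,t_2)$, and the coverage tends to $1-\alpha$. ∎

### B.3 Proof of Proposition 4.6

By Lemmas 3.3 and B.1, the selected $t$-statistic agrees up to $o_p(1)$ with one of at most $N$ asymptotically standard normal statistics. The union bound proves the first claim.

For the second, take covariates $V_1,\dots,V_N$ and $V'_1,\dots,V'_{N-1}$. Include $X\to Y$, $X\leftrightarrow Y$ and all edges of the forms
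$$V_j\to X,\qquad V_j\to V'_j,\qquad V'_j\to V'_{j+1},\qquad V'_j\leftrightarrow X,\qquad V'_j\leftrightarrow Y.$$
An ancestral set contains an initial segment of the $V'_j$. The saturated tuples are therefore
$$T_k=\big(\{V_j:j\ge k\},\ \{V_j,V'_j:j<k\}\big),\qquad k=1,\dots,N.$$

Let $V_j$ and $H_j$, for $j\le N$, be independent centred normal variables with variance $\delta^j$. Put
$$\epsilon_{V'_j}=H_j,\qquad \tilde Y=\sum_jH_j,\qquad X=\sum_jV_j+M\tilde Y+e',$$
where $e'$ is an independent standard normal variable. The remaining coefficients are arbitrary. Then $I_k=\sum_{j\ge k}V_j$ and $R_k=\sum_{j\ge k}H_j$, so $v_k=1$ for every $k$.

For a best tuple $T$ that shares $(I,R)$ with $T_k$, we have $X_{.ZW}=MR_k+O(1)$ and $b_T=M+O(1)$ as $M\to\infty$. Hence $\xi_T/M\to-4t_k$, and in this limit the rule selects the largest $t$-statistic. For $k<l$ we have $\mathrm{cov}(t_k,t_l)=S_l/S_k$, which tends to zero as $\delta\to0$. The worst-case coverage is therefore at most the probability that $N$ independent standard normal variables are all below $\kappa$, which is $(1-\alpha/2)^N$. ∎
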